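\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{On the Exact Price of Length Invariance in\\ Policy Optimization with Outcome Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding et al.\ (2026) proved that a weight depending only on response length cannot make a group policy gradient both unbiased and length-invariant. We determine what this conflict costs in accuracy over a whole training run. Suppose that lengths vary by a factor $r$, and that no length may have more than $K$ times the average influence on the update. Among all rules that weight responses using the rewards and lengths in their group, the infimum of the worst-case loss of accuracy is
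\[
\frac{(\sqrt{r-1}-\sqrt{K-1})^2}{Kr}<\frac1K ,
\]
except on a short interval next to $K=1$, where we give a second exact formula. We also determine the effect of the group size $G$. As $r\to\infty$, the optimal loss $\Delta$ is given by $G\cdot\kl(\Delta\|1/K)=\log r$, and no guarantee is possible below $G=\log r/\log K$. Apart from the short interval, both frontiers are attained asymptotically by one simple rule. It caps the influence of the longest responses, and it is an exactly unbiased gradient estimator for an objective uniformly close to accuracy. For $r=100$ and $K=10$, every fixed length weight can lose $81.8$ percentage points, whereas the optimum is $4.8$.
\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

Training a language model with outcome rewards requires a decision about how much a long response should count. GRPO \citep{shao2024} divides each response's gradient by its length. Dr.\ GRPO \citep{liu2025} does not. Further choices include token averaging \citep{yu2025}, self-normalized weights \citep{he2025}, and separate averages for successes and failures \citep{zeng2026}.

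\citet{ding2026} showed that the decision involves a conflict. A weight $f(L)$ cannot give both an unbiased gradient (their property P1) and a contribution independent of the length $L$ (their property P2). They proposed the family $f_\alpha(L)=L^{\alpha-1}$ as the Pareto frontier between the two. Their theorem concerns one update and does not say how much is lost. They left open both multi-step dynamics and more general weights.

We ask the quantitative question: \emph{if long responses must not dominate the update, how much accuracy must training put at risk?} Bounds on the bias of one step do not answer it, since a small bias can accumulate and a large one can be harmless.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Main Result (Informal).} Limiting every length to $K$ times the average influence costs an explicit amount of accuracy. With large groups this amount is below $1/K$, and it tends to $1/K$ as the length ratio $r$ grows. The guarantee holds for every policy class and for the whole run. No weighting by rewards, lengths and token positions does better. Groups of size proportional to $\log r$ are necessary and sufficient to come close.
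}}
\end{center}

The paper makes four contributions.
\begin{itemize}[nosep,leftmargin=1.5em]
\item We compute the frontier between length imbalance and loss of accuracy for every $r$ and $K$ (Theorem~\ref{thm:frontier}). Every fixed length weight, including $f_\alpha$, misses it when $1<K<r$ (Corollary~\ref{cor:fixed}).
\item We compute the frontier at a prescribed group size, asymptotically in $r$ and uniformly in $G$ (Theorem~\ref{thm:group}).
\item We introduce the \emph{capped rule}. With an integer budget $k$, it gives no response more than a $1/(k+1)$ share of its group's influence and loses at most $k/G$ in accuracy, whatever the lengths (Proposition~\ref{prop:capped}).
\item For sampled training with this rule, we bound the noise and the smoothness by a quantile of the length. The token limit enters only logarithmically (Corollary~\ref{cor:sgd}).
\end{itemize}

%======================================================================
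\section{Preliminaries}
%======================================================================

\paragraph{Tasks.}
Fix a finite set $\cL$ of response lengths, with ratio $r=L_{\max}/L_{\min}>1$. Unless stated otherwise, lengths are measured in units of $L_{\min}$, so $\{1,r\}\subseteq\cL\subset[1,r]$. A \emph{task} has a distribution over finitely many prompts $\bq$, a finite set of responses $\bo$ for each prompt, and a reward $R(\bq,\bo)\in\{0,1\}$. All response lengths lie in $\cL$. The task also specifies an autoregressive policy $\pi_\theta(\bo\mid\bq)$, positive on these responses and twice continuously differentiable in $\theta\in\R^d$. Parameters may be shared in any way among tokens and prompts. The accuracy is $J(\theta)=\E[R]$.

\paragraph{Policy gradient.}
A group consists of $G\ge2$ independent responses to one prompt, indexed by $\cG=\{1,\dots,G\}$. Response $i$ has reward $R_i$, length $L_i$ and score $S_i=\nabla_\theta\log\pi_\theta(\bo_i\mid\bq)$. If $V$ is a function of the group and $V_i$ is a function of the responses other than $i$, the score identity \citep{williams1992} gives
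\begin{equation}\label{eq:score}
\nabla_\theta\E[V]=\sum_{i}\E[(V-V_i)S_i].
\end{equation}

\paragraph{Unified framework.}
Call $y_i=(R_i,L_i)$ the \emph{type} of response $i$. A \emph{rule} is a real function $w(y_1;y_2,\dots,y_G)$, symmetric in its last $G-1$ arguments, whose \emph{gain}
\[
c(\ell;y_2,\dots,y_G)=w\big((1,\ell);y_2,\dots,y_G\big)-w\big((0,\ell);y_2,\dots,y_G\big)
\]
is positive. This says only that a response gets more weight for being correct. The estimator is
\[
\hat g=\frac1G\sum_{i}w_iS_i,\qquad w_i=w\big(y_i;(y_j)_{j\ne i}\big).
\]
The estimators of \citet{ding2026} have $w_i=f(L_i)(R_i-\bar R)$, where $\bar R$ is the group mean. Rules also include standard-deviation normalization, additive length penalties, and all the aggregations in the introduction when they are computed within a group. We omit clipping and KL penalties.

\paragraph{Standard estimates.}
Write $\kl(\delta\|p)=\delta\log\frac\delta p+(1-\delta)\log\frac{1-\delta}{1-p}$. For $\delta\ge p$,
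\begin{equation}\label{eq:chernoff}
\Pr[\Bin(N,p)\ge\delta N]\le e^{-N\kl(\delta\|p)}\le e^{-2N(\delta-p)^2}
\end{equation}
\citep{hoeffding1963}. We also use the following fact \citep[Theorem 11.1.4]{cover2006}. Given a list of $N$ symbols from an alphabet of size $a$, a sample of $N$ independent draws from its empirical law reproduces the list up to order with probability at least $(N+1)^{-a}$.

%======================================================================
\section{Main Result: The Exact Frontier}
%======================================================================

\paragraph{Notation and setup.}
Let $x$ be a law on types, such as a policy induces on one prompt. With $y_2,\dots,y_G$ drawn independently from $x$, put
\[
D_x(\ell)=\E\,c(\ell;y_2,\dots,y_G),\qquad I_x(\ell)=\ell\,D_x(\ell).
\]
The \emph{influence} $I_x(\ell)$ is the expected weight, summed over the tokens of a response of length $\ell$, that depends on that response's reward.

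\begin{definition}[Length imbalance]
The imbalance of a rule is
\[
K(w)=\sup_x\ \max_{\ell\in\cL}\ \frac{I_x(\ell)}{\E_{L\sim x}I_x(L)} .
\]
\end{definition}

If $K(w)\le K$, a set of lengths with probability $p$ carries at most a fraction $Kp$ of the influence. For a fixed weight $f$, the influence is proportional to $\ell f(\ell)$. This is the effective weight per unit of advantage in the corollaries of \citet{ding2026}, and $K(w)=1$ is their P2 on that scale. The weight $f_\alpha$ has imbalance $r^\alpha$, so GRPO has imbalance $1$ and Dr.\ GRPO has imbalance $r$.

\begin{definition}[Loss of accuracy]
The loss $\Delta(w)\in[0,1]$ is the supremum of $J(\theta(0))-J(\theta(T))$ over all tasks, all $T\ge0$, and all solutions of the mean dynamics $\dot\theta=\E_\theta[\hat g]$ on $[0,T]$. The frontier at group size $G$ is
\[
\Delta^*_G(K)=\inf\{\Delta(w):K(w)\le K\}.
\]
\end{definition}

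A rule satisfying P1 has $\Delta(w)=0$. Thus $\Delta(w)$ and $K(w)$ measure the failure of P1 and P2, the former by its effect on the trained model.

\begin{theorem}[The price of length invariance]\label{thm:frontier}
Let $K_0=1+(r-1)/(r+1)^2$, and define
\[
F(K)=
\begin{cases}
\dfrac{2r}{K(r+1)}-1, & 1\le K\le K_0,\\[10pt]
\dfrac{(\sqrt{r-1}-\sqrt{K-1})^2}{Kr}, & K_0\le K\le r.
\end{cases}
\]
For every $K\in[1,r]$, we have $\Delta^*_G(K)\ge F(K)$ for all $G\ge2$, and $\lim_{G\to\infty}\Delta^*_G(K)=F(K)$.
\end{theorem}

\begin{theorem}[The price at a given group size]\label{thm:group}
Fix $K>1$. For $\lambda\in[0,\infty]$, let
\[
\Lambda(\lambda)=\max\{\delta\in[1/K,1]:\kl(\delta\|1/K)\le\lambda\}.
\]
Then, uniformly over all $G\ge2$ and all length sets with ratio $r$,
\[
\Delta^*_G(K)=\Lambda\Big(\frac{\log r}{G}\Big)+o(1)\qquad\text{as }r\to\infty .
\]
\end{theorem}

We have $\Lambda(0)=1/K$, and $\Lambda(\lambda)=1$ exactly when $\lambda\ge\log K$. Hence $G=\log r/\log K$ is a sharp threshold for having any guarantee.

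We first construct the rule used for the upper bounds, then the tasks used for the lower bounds.

\subsection{The Capped Rule}

Fix an integer $1\le k\le G-1$, and put $n=G-k$. For $A\subseteq\cG$ with $|A|\ge n$, let $t_A$ be the least $t>0$ such that
\begin{equation}\label{eq:threshold}
\sum_{j\in A}\min(1,t/L_j)=n .
\end{equation}
The left side is continuous and increases from $0$ to $|A|$, so $t_A$ exists and is at most $\max_{j\in A}L_j$.

\begin{definition}[Capped rule]
Let $V(A)=\sum_{j\in A}\min(1,t_A/L_j)R_j$. The capped rule with budget $k$ is
\[
w_i=V(\cG)-V(\cG\setminus\{i\}).
\]
\end{definition}

Write $\tau=t_{\cG}$ and $c_i=\min(1,\tau/L_i)$, which is the gain of response $i$. Responses shorter than $\tau$ have a common gain, as in Dr.\ GRPO. Longer responses have gains inversely proportional to their lengths, as in GRPO.

\begin{proposition}[Guarantees of the capped rule]\label{prop:capped}
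The capped rule has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $w_i=c_i(R_i-b_i)$, where $b_i$ is a convex combination of the other rewards.
\item In every group, $c_iL_i\le\frac1{k+1}\sum_jc_jL_j$ for all $i$.
\item On every task, $\E[\hat g]=\nabla\Phi$, where $\Phi=\E[V(\cG)]/G$ satisfies $J-k/G\le\Phi\le J$.
\end{enumerate}
Consequently $\Delta(w)\le k/G$, and every maximizer of $\Phi$ has accuracy at least $\sup_\theta J-k/G$.
\end{proposition}

\begin{proof}
(a) At $t=\tau$, the terms $j\ne i$ in \eqref{eq:threshold} sum to $n-c_i<n$. Hence $t_{\cG\setminus\{i\}}>\tau$. The increments $e_j=\min(1,t_{\cG\setminus\{i\}}/L_j)-c_j$, for $j\ne i$, are therefore nonnegative and sum to $c_i$. We have $w_i=c_iR_i-\sum_{j\ne i}e_jR_j$, which proves (a).

(b) The numbers $1-c_j\in[0,1)$ sum to $k$, so at least $k+1$ of them are positive. Each such $j$ has $c_jL_j=\tau\ge c_iL_i$.

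(c) The gradient formula is \eqref{eq:score}. Also, $\sum_jR_j-V(\cG)=\sum_j(1-c_j)R_j$ lies in $[0,k]$. Taking expectations gives the bounds on $\Phi$.

Finally, $\Phi(\theta')\ge\Phi(\theta)$ implies $J(\theta')\ge J(\theta)-k/G$. Since $\Phi$ is nondecreasing along the mean dynamics, both consequences follow.
\end{proof}

\paragraph{Illustrative example.}
Take $G=4$, $k=1$, token counts $(200,300,2000,6000)$ and rewards $(1,0,1,0)$. The threshold is $1500$ tokens, the gains are $(1,1,\frac34,\frac14)$, and the weights are $(\frac34,-\frac14,\frac34,-\frac14)$. The last response holds $43\%$ of $\sum_jc_jL_j$, against $71\%$ under Dr.\ GRPO. Its share stays below one half however long it becomes.

\medskip
Part (b) concerns one group. The theorems require sharp bounds on $K(w)$, which also covers lengths that are rarely sampled. For $1<K<r$ and $t>1$, define
\begin{equation}\label{eq:phi}
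\varphi(t)=\frac{t-K}{K(t-1)}\Big(1-\frac tr\Big)
=\frac1{Kr}\Big[(r-1)+(K-1)-(t-1)-\frac{(K-1)(r-1)}{t-1}\Big],
\end{equation}
and put
\[
t_1=1+\sqrt{(K-1)(r-1)},\qquad t_2=K+r(K-1).
\]
The function $\varphi$ increases up to $t_1$ and decreases afterwards. Its maximum is
\[
F_1(K)=\frac{(\sqrt{r-1}-\sqrt{K-1})^2}{Kr}.
\]
Direct substitution shows that $t_2\le t_1$ exactly when $K\le K_0$, and that
\begin{equation}\label{eq:Fphi}
\varphi(t_2)=\frac{r-t_2}{r+t_2}=\frac{2r}{K(r+1)}-1,
\qquad\text{so}\qquad F(K)=\varphi(\min(t_1,t_2)).
\end{equation}

\begin{lemma}[Weight removed by a cap]\label{lem:cap}
Let $1<K<r$, and let $L$ be a random variable in $[1,r]$. If $1<t<r$ and $t\ge K\,\E\min(L,t)$, then $\E(1-t/L)_+\le\varphi(t)$.
\end{lemma}

\begin{proof}
Let $p=\Pr[L>t]$. Then $t/K\ge\E\min(L,t)\ge1+p(t-1)$, so $p\le(t-K)/(K(t-1))$. Moreover, $\E(1-t/L)_+\le p(1-t/r)$.
\end{proof}

\begin{lemma}[Imbalance of the capped rule]\label{lem:imbalance}
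Let $w$ be the capped rule with budget $k$, and let $n=G-k$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $1<K<r$ and $k/G>F_1(K)$, then $K(w)\le K+rG/(kn)$.
\item For every $p\in(0,1)$ and every integer $1\le m\le k$,
\[
K(w)\le\frac1p\Big(1+\frac1m+\frac{rG}{n}\Pr[\Bin(G-1,p)>k-m]\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a type law $x$ and write $I=I_x$, so that $I(\ell)=\E[\min(L_1,\tau)]$ when $L_1$ is set to $\ell$. Put $\tau'=t_{\cG\setminus\{1\}}$. It does not depend on $L_1$, and $\tau<\tau'\le r$. Equation~\eqref{eq:threshold} also gives $\tau\ge n/G$. Hence
\begin{equation}\label{eq:Ibounds}
n/G\le I(\ell)\le\E\tau'\qquad\text{for all }\ell\in\cL.
\end{equation}
Let $U=\{j\ne1:L_j\ge\tau'\}$. Then $|U|\ge k$. Otherwise at least $n$ of the other responses would be shorter than $\tau'$, contradicting the minimality of $\tau'$. The increments in the proof of Proposition~\ref{prop:capped}(a) sum to $c_1$, so
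\begin{equation}\label{eq:slope}
c_1\ge(\tau'-\tau)\sum_{j\in U}\frac1{L_j}.
\end{equation}

(a) We claim that $\tau<\frac KG\sum_j\min(L_j,\tau)$ in every group. This is clear if $\tau\le1$. Otherwise $1<\tau<r$, because $k\ge1$. If the claim failed, Lemma~\ref{lem:cap} applied to the empirical law of the lengths would give $k/G\le\varphi(\tau)\le F_1(K)$, a contradiction.

By exchangeability, the claim gives $\E\tau\le K\,\E I(L)$. By \eqref{eq:slope}, $\tau'\le\tau+r/k$. Now \eqref{eq:Ibounds} yields
\[
I(\ell)\le K\,\E I(L)+\frac rk\le\Big(K+\frac{rG}{kn}\Big)\E I(L).
\]

(b) Let $\bar\ell$ be the least element of $\cL$ with $\Pr[L>\bar\ell]\le p$. Then $\Pr[L\ge\bar\ell]\ge p$. The threshold $\tau$ is nondecreasing in $L_1$, so $I$ is nondecreasing and $\E I(L)\ge pI(\bar\ell)$.

Set $L_1=\bar\ell$, and let $\mathcal E$ be the event that at most $k-m$ other responses are longer than $\bar\ell$. On $\mathcal E$, at least $m$ indices in $U$ satisfy $\tau'\le L_j\le\bar\ell$. Thus $\tau<\bar\ell$ and $c_1=\tau/\bar\ell$. Inequality~\eqref{eq:slope} then gives $\tau'-\tau\le\tau/m$, that is, $\tau'\le(1+1/m)\min(L_1,\tau)$. Outside $\mathcal E$ we use $\tau'\le r$. Therefore
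\[
\E\tau'\le(1+1/m)I(\bar\ell)+r\Pr[\Bin(G-1,p)>k-m].
\]
Divide by $pI(\bar\ell)$ and apply \eqref{eq:Ibounds}.
\end{proof}

\subsection{Trading Accuracy Between Lengths}

A shared parameter can make some responses correct while making others wrong. The rule accepts this trade whenever the gains favor it.

\begin{lemma}[Trading lemma]\label{lem:trade}
Fix a distribution over finitely many prompts. For each prompt, choose type laws $x^0,x^1$ with the same length marginal. Put $x^u=(1-u)x^0+ux^1$ and $d_\ell=x^1(1,\ell)-x^0(1,\ell)$. If
\[
\E_{\bq}\sum_\ell d_\ell\,D_{x^u}(\ell)>0\qquad\text{for all }u\in(0,1),
\]
then $\Delta(w)\ge-\E_{\bq}\sum_\ell d_\ell$.
\end{lemma}

\begin{proof}
We build a task with one parameter. For each prompt, draw a triple $(L,R^0,R^1)$ from a fixed law under which $(R^j,L)\sim x^j$ for $j=0,1$. Independently, draw a bit $Z$ with $\Pr[Z=1]=u=1/(1+e^{-\theta})$. The first token records the triple and $Z$. The response is then padded to length $L$ and has reward $R^Z$. Its type law is $x^u$.

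Let $W(y)$ be the mean of $w(y;y_2,\dots,y_G)$ when $y_2,\dots,y_G$ are drawn from $x^u$. Since $x^1(0,\ell)-x^0(0,\ell)=-d_\ell$,
\[
\E[\hat g]=\E_{\bq}\sum_yW(y)\frac{dx^u(y)}{d\theta}
=u(1-u)\,\E_{\bq}\sum_\ell d_\ell D_{x^u}(\ell).
\]
This drift is continuous, bounded and positive, so $\theta\to\infty$ from every starting point. The accuracy is affine in $u$ with slope $\E_{\bq}\sum_\ell d_\ell$. Let the initial value of $u$ tend to $0$.
\end{proof}

\subsection{Proofs of the Main Theorems}

We use one consequence of $K(w)\le K$ in both proofs. If $x$ gives probability $p<1/K$ to length $r$ and the rest to length $1$, then $rD_x(r)\le K[(1-p)D_x(1)+prD_x(r)]$. Equivalently,
\begin{equation}\label{eq:rare}
D_x(r)\le\frac{K(1-p)}{r(1-Kp)}\,D_x(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
For $K=r$ we have $F(K)=0$, which Dr.\ GRPO attains. Assume $K<r$.

\step{Step 1: A trade on one prompt.}
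Let $p,s\in(0,1)$ satisfy $ps\le1-p$. Suppose that $D_x(r)\le sD_x(1)$ whenever $x$ gives the lengths $r$ and $1$ probabilities $p$ and $1-p$. We show that
\begin{equation}\label{eq:onetrade}
\Delta(w)\ge p(1-s).
\end{equation}
Under $x^0$, let all long responses be correct and all short ones wrong. For small $\varepsilon>0$, define $x^1$ by $d_r=-(1-\varepsilon)p$ and $d_1=ps$. This is feasible because $ps\le1-p$. We have
\[
\sum_\ell d_\ell D_{x^u}(\ell)\ge\varepsilon psD_{x^u}(1)>0 .
\]
Apply Lemma~\ref{lem:trade} and let $\varepsilon\to0$.

\step{Step 2: The lower bound.}
Let $K(w)\le K$. If $K=1$, take $p=r/(r+1)$ and $s=1/r$. By \eqref{eq:rare} and \eqref{eq:onetrade}, $\Delta(w)\ge(r-1)/(r+1)=F(1)$.

If $K>1$, take
\[
t=\min(t_1,t_2)\in(K,r),\qquad p=\frac{t-K}{K(t-1)}<\frac1K,\qquad s=\frac tr .
\]
Then $1-p=t(K-1)/(K(t-1))$ and $1-Kp=(K-1)/(t-1)$, so the coefficient in \eqref{eq:rare} equals $s$. The condition $ps\le1-p$ is equivalent to $t\le t_2$. Hence $\Delta(w)\ge p(1-s)=\varphi(t)=F(K)$.

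\step{Step 3: The upper bound for $K\ge K_0$.}
Fix $K'\in(1,K)$, and use the capped rule with $k=\lfloor GF_1(K')\rfloor+1$. Since $0<F_1(K')<1$, both $k$ and $n$ grow linearly in $G$. Lemma~\ref{lem:imbalance}(a), applied with $K'$, gives $K(w)\le K$ for large $G$. Proposition~\ref{prop:capped} then gives $\limsup_G\Delta^*_G(K)\le F_1(K')$. Let $K'\uparrow K$.

\step{Step 4: The upper bound for $K<K_0$.}
Let $c_j>0$ be gains that depend only on lengths and treat the responses symmetrically. Consider the rule
\[
w_1=\dots=w_G=\sum_jc_j\big(R_j-\tfrac12\big).
\]
By \eqref{eq:score}, its mean update is the gradient of $\Psi=\E[c_1(R_1-\frac12)]$. Since $|J-\frac12-\Psi|\le\frac12\E|1-c_1|$ and $\Psi$ is nondecreasing during training,
\begin{equation}\label{eq:L1}
\Delta(w)\le\sup_x\E|1-c_1| .
\end{equation}
For $K=1$, take $c_j=2r/((r+1)L_j)$. Then $K(w)=1$ and $|1-c_1|\le(r-1)/(r+1)$, as required.

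Now let $1<K<K_0$. For each law $\mu$ on $\cL$, we construct $g_\mu:\cL\to(0,2]$ such that
\begin{equation}\label{eq:g}
1\le\ell g_\mu(\ell)\le K\,\E_\mu[Lg_\mu(L)]\quad(\ell\in\cL),
\qquad \E_\mu|1-g_\mu(L)|\le F(K).
\end{equation}
Let $t$ be the largest number in $[1,r]$ with $t\le K\,\E_\mu\min(L,t)$. Then $t\ge K$. Put $g(\ell)=\min(1,t/\ell)$. Every multiple of $g$ by a constant at least $1$ satisfies the first condition in \eqref{eq:g}. Recall that $t_2\le t_1<r$.
\begin{itemize}[nosep,leftmargin=1.5em]
\item If $t\ge t_2$, then $g$ takes values in $[t_2/r,1]$. Take $g_\mu=2rg/(r+t_2)$. By \eqref{eq:Fphi}, $|1-g_\mu|\le(r-t_2)/(r+t_2)=F(K)$.
\item If $t<t_2$, maximality and continuity give $t=K\,\E_\mu\min(L,t)$. Take $g_\mu=g$. By Lemma~\ref{lem:cap}, $\E_\mu|1-g|\le\varphi(t)\le\varphi(t_2)=F(K)$.
\end{itemize}

Set $c_j=g_{\mu_j}(L_j)$, where $\mu_j$ is the empirical length law of the responses other than $j$. If $\mu$ is the true length law, then $\E\|\mu_1-\mu\|_1\le\varepsilon_G:=\sqrt{|\cL|/(G-1)}$ by Cauchy--Schwarz. Also, $\mu_1$ is independent of $L_1$. Applying \eqref{eq:g} to $\mu_1$ and averaging gives
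\[
1\le I_x(\ell)\le K\big(\E I_x(L)+2r\varepsilon_G\big),\qquad \E|1-c_1|\le F(K)+\varepsilon_G .
\]
Thus $K(w)\le K(1+2r\varepsilon_G)$, and $\Delta(w)\le F(K)+\varepsilon_G$ by \eqref{eq:L1}. Use this construction with $K'\in(1,K)$ in place of $K$, let $G\to\infty$, and then let $K'\uparrow K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
The function $\Lambda$ is continuous on the compact interval $[0,\infty]$. It therefore suffices to consider a sequence of length sets and group sizes with $r\to\infty$ and $(\log r)/G\to\lambda\in[0,\infty]$, and to prove that $\Delta_G^*(K)\to\Lambda(\lambda)$.

\step{Step 1: The upper bound.}
There is nothing to prove if $\lambda\ge\log K$. Otherwise $G\to\infty$. Fix $\delta\in(\Lambda(\lambda),1)$. Choose $p\in(1/K,\delta)$ with $\kl(\delta\|p)>\lambda$, and then an integer $m\ge1$ with $(1+1/m)/p<K$. Use the capped rule with $k=\lceil\delta G\rceil+m$. The ratio $G/n$ stays bounded, and \eqref{eq:chernoff} gives
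\[
r\Pr[\Bin(G-1,p)>k-m]\le re^{-G\kl(\delta\|p)}\to0 .
\]
By Lemma~\ref{lem:imbalance}(b), eventually $K(w)\le K$. Since $\Delta(w)\le k/G\to\delta$, the upper bound follows.

If $\lambda=0$, the lower bound follows from Theorem~\ref{thm:frontier}, because $F(K)\to1/K$. Assume from now on that $\lambda>0$. Let $w$ be any rule with $K(w)\le K$, and let $C$ be its largest gain over groups whose lengths all lie in $\{1,r\}$.

\step{Step 2: A prompt on which long responses have negligible gain.}
Let $x^{u,p}$ be the following type law. A response has length $r$ with probability $p$, and is then correct with probability $1-u$. Otherwise it has length $1$ and is wrong. For fixed $p_0\in(0,1/K)$, inequality \eqref{eq:rare} gives
\begin{equation}\label{eq:p0}
D_{x^{u,p_0}}(r)\le\frac{AC}r,\qquad A=\frac K{1-Kp_0}.
\end{equation}
We transfer this bound to a larger $p$. Let $N$ be the number of long responses among the other $G-1$. For $p>p_0$, the likelihood ratio of their types under $x^{u,p}$ relative to $x^{u,p_0}$ is
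\[
\Big(\frac p{p_0}\Big)^N\Big(\frac{1-p}{1-p_0}\Big)^{G-1-N},
\]
which is nondecreasing in $N$.

Suppose first that $\lambda\le\log K$, so that $G\to\infty$. Fix $1/K<p<p'<\Lambda(\lambda)$, and choose $p_0<1/K$ with $\kl(p'\|p_0)<\lambda$. For $N\le p'(G-1)$, the likelihood ratio is at most
\[
e^{(G-1)[\kl(p'\|p_0)-\kl(p'\|p)]}\le e^{G\kl(p'\|p_0)}.
\]
For larger $N$, bound the gain by $C$. Since gains are positive, \eqref{eq:p0} and \eqref{eq:chernoff} give $D_{x^{u,p}}(r)\le C\xi$, where
\[
\xi=\frac Ar\,e^{G\kl(p'\|p_0)}+e^{-2(G-1)(p'-p)^2}.
\]
Both terms decay exponentially in $G$.

If $\lambda>\log K$, take $p=1$ and choose $p_0<1/K$ with $\log(1/p_0)<\lambda$. The likelihood ratio is at most $p_0^{-G}$, so the same bound holds with $\xi=Ap_0^{-G}/r$. This is eventually at most a fixed negative power of $r$, while $G=O(\log r)$.

In both cases, $p$ can be taken arbitrarily close to $\Lambda(\lambda)$, the number $\xi$ does not depend on $w$, and
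\begin{equation}\label{eq:negligible}
D_{x^{u,p}}(r)\le C\xi\quad\text{for all }u,\qquad G^5\xi\to0 .
\end{equation}
The first prompt moves from $x^{0,p}$ to $x^{1,p}$. It has $d_r=-p$ and $d_1=0$.

\step{Step 3: A prompt on which the gain is large.}
Write $C=c(\ell_*;y_2^*,\dots,y_G^*)$. For $j=0,1$, let $z^j$ be the empirical law of the $G$ types $(j,\ell_*),y_2^*,\dots,y_G^*$. The second prompt moves from $z^0$ to $z^1$, so its only nonzero increment is $d_{\ell_*}=1/G$.

Each $z^u$ dominates $1-1/G$ times the empirical law of $y_2^*,\dots,y_G^*$. At most four types occur. Hence $G-1$ draws from $z^u$ reproduce this list up to order with probability at least $(1-1/G)^{G-1}G^{-4}\ge1/(eG^4)$. It follows that
\begin{equation}\label{eq:large}
d_{\ell_*}D_{z^u}(\ell_*)\ge\frac C{eG^5}.
\end{equation}

\step{Step 4: A trade between the prompts.}
Give the second prompt a fixed probability $\varepsilon\in(0,1)$. By \eqref{eq:negligible} and \eqref{eq:large}, the expression in Lemma~\ref{lem:trade} is at least $C(\varepsilon/(eG^5)-\xi)$. This is eventually positive, for all admissible $w$ at once. Therefore $\Delta^*_G(K)\ge(1-\varepsilon)p-\varepsilon$ eventually. Let $\varepsilon\to0$ and $p\to\Lambda(\lambda)$.
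\end{proof}

\paragraph{Scope of the theorems.}
Both theorems remain true if weights may also depend on token position. Suppose that token $t$ receives a weight $w_t(y_1;y_2,\dots,y_G)$, and that influence is the sum over $t$ of the expected gains. The position average $\bar w=L_1^{-1}\sum_tw_t$, with $L_1$ counted in tokens, is a rule with the same imbalance. In Lemma~\ref{lem:trade}, let the first token also choose a uniformly random position, and emit $Z$ there. Two end symbols allow the last position to be used. The mean update is then exactly that of $\bar w$, so the lower bounds carry over.

The proofs use lengths only as positive numbers. One may therefore measure the size of a response by any positive increasing function $h(L)$, such as $\sqrt L$. The theorems then hold with $r=h(L_{\max})/h(L_{\min})$ and with $h(L_j)$ in place of $L_j$ in the capped rule.

%======================================================================
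\section{Corollaries and Analysis}
%======================================================================

\subsection{Fixed Length Weights Miss the Frontier}

\begin{corollary}[Loss of a fixed weight]\label{cor:fixed}
Consider a rule $w_i=f(L_i)A_i$, where the advantage $A_i$ depends only on the group's rewards. If $K(w)\le K<r$, then
\[
\Delta(w)\ge\frac{r-K}{r+K}.
\]
For $K>1$, this is strictly greater than $F(K)$. For fixed $K$ and $r\to\infty$, it tends to $1$, while $F(K)\to1/K$.
\end{corollary}

\begin{proof}
The ratio $D_x(r)/D_x(1)=f(r)/f(1)$ does not depend on $x$. Taking $x$ concentrated on length $1$ shows that it is at most $s=K/r$. Apply \eqref{eq:onetrade} with $p=1/(1+s)$.

For $K>1$, the parameters $t$ and $p$ in Step 2 of the proof of Theorem~\ref{thm:frontier} satisfy $t>K$ and $p\le1/(1+t/r)$. Hence $F(K)\le(r-t)/(r+t)<(r-K)/(r+K)$. The limits follow from the formulas.
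\end{proof}

Table~\ref{tab:frontier} shows the size of the gap. A fixed weight must discount a length on every prompt, because that length could be rare on some prompt. The capped rule discounts it heavily only in groups where it is rare, and there little accuracy is at stake.

\begin{table}[t]
\centering
\caption{Worst-case loss of accuracy, in percentage points, at length ratio $r=100$. The first row is the lower bound of Corollary~\ref{cor:fixed}. It covers $f_\alpha$ with $r^\alpha=K$.}
\label{tab:frontier}
\smallskip
\begin{tabular}{lccccccc}
\toprule
Allowed imbalance $K$ & 1 & 2 & 5 & 10 & 20 & 50 & 100\\
\midrule
Any fixed length weight & 98.0 & 96.1 & 90.5 & 81.8 & 66.7 & 33.3 & 0\\
Frontier $F(K)$ & 98.0 & 40.1 & 12.6 & 4.8 & 1.6 & 0.2 & 0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Extension to Sampled Training}

The next result shows what the cap provides in return for the loss $k/G$. In this subsection, lengths are counted in tokens.

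\begin{corollary}[Step sizes set by a length quantile]\label{cor:sgd}
Suppose that every token log-probability has gradient norm at most $B$ and Hessian norm at most $B^2$. Suppose also that $\Pr[L>\bar\ell]\le p$ for every prompt and every $\theta$, where $\bar\ell\ge L_{\min}$. Use the capped rule with a budget $k\ge2$ such that $\Pr[\Bin(G,p)\ge k-1]\le1/r$. Then
\[
\E\|\hat g\|^2\le10B^2\bar\ell,\qquad
\|\nabla^2\Phi\|\le12GB^2\bar\ell\,\lceil\log_2r\rceil .
\]
With $M=60GB^4\bar\ell^{\,2}\lceil\log_2r\rceil$, the iterates $\theta_{s+1}=\theta_s+\eta\hat g_s$ satisfy
\[
\E J(\theta_N)\ge J(\theta_0)-\frac kG-M\eta^2N,\qquad
\frac1N\sum_{s<N}\E\|\nabla\Phi(\theta_s)\|^2\le\frac1{\eta N}+M\eta .
\]
\end{corollary}

\begin{proof}
It suffices to prove the first two bounds for a fixed prompt. Put $T=\max(\bar\ell,t_{\cG\setminus\{1,2\}})$, which is independent of responses $1$ and $2$. If $T>\bar\ell$, at most $n-1$ of the remaining $G-2$ responses have length at most $\bar\ell$, so at least $k-1$ are longer. Thus $\E T\le\bar\ell+L_{\max}/r\le2\bar\ell$.

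Let $h_i=\min(1,T/L_i)$ and
\[
w_{12}=V(\cG)-V(\cG\setminus\{1\})-V(\cG\setminus\{2\})+V(\cG\setminus\{1,2\}).
\]
The proof of Proposition~\ref{prop:capped}(a) applies to the removal of one response from any set of more than $n$ responses. It gives $|w_1|\le h_1$ and $|w_{12}|\le2\min(h_1,h_2)$.

Partial sums of token scores form a martingale with increments bounded by $B$. Stopping it at $\min(L_1,\lfloor t\rfloor)$ shows that $\E[\|S_1\|^2\mathbf 1\{L_1\le t\}]\le B^2t$. Split according to $L_1\le T$ and $2^{j-1}T<L_1\le2^jT$ for $1\le j\le\lceil\log_2r\rceil$. On the $j$th range $h_1\le2^{1-j}$, so
\[
\E[h_1^2\|S_1\|^2\mid T]\le5B^2T,\qquad
\E[h_1\|S_1\|^2\mid T]\le3B^2T\lceil\log_2r\rceil .
\]
By convexity, $\E\|\hat g\|^2\le\E\|w_1S_1\|^2\le10B^2\bar\ell$.

Next differentiate $\Phi=\E[V(\cG)]/G$ twice. Both $S_i$ and $S_iS_i^\top+\nabla S_i$ have mean zero. Subtracting terms that do not depend on the relevant responses, and using exchangeability, we get
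\[
\nabla^2\Phi=\E[w_1(S_1S_1^\top+\nabla S_1)]+(G-1)\,\E[w_{12}S_1S_2^\top].
\]
We have $h_1\|\nabla S_1\|\le B^2T$ and $|w_{12}|\|S_1\|\|S_2\|\le h_1\|S_1\|^2+h_2\|S_2\|^2$. Therefore
\[
\|\nabla^2\Phi\|\le\big(3(2G-1)\lceil\log_2r\rceil+1\big)B^2\,\E T\le12GB^2\bar\ell\,\lceil\log_2r\rceil .
\]
Taylor's theorem now gives $\E\Phi(\theta_{s+1})\ge\E\Phi(\theta_s)+\eta\,\E\|\nabla\Phi(\theta_s)\|^2-M\eta^2$. Sum over $s$, and use $0\le\Phi\le1$ and Proposition~\ref{prop:capped}(c).
\end{proof}

For fixed $p<\delta<1$, inequality \eqref{eq:chernoff} shows that $k=\lceil\delta G\rceil+1$ and $G=O(1+\log r)$ meet the hypothesis. The constant $M$ then depends on the token limit only through $\log^2r$.

%======================================================================
\section{Discussion}
%======================================================================

\paragraph{Which form of unbiasedness is needed?}
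P1 asks that the mean update be proportional to the gradient of accuracy. To protect accuracy, it is enough that the update be the exact gradient of a function whose \emph{values} are close to accuracy. The two gradients may differ greatly, but the error cannot accumulate. Our lower bounds show that this design is asymptotically optimal even among rules that have no objective. They are also not transient effects. In each lower-bound task, training converges from every initialization to the lowest accuracy in the policy class.

\paragraph{Practical guidance.}
The capped rule needs only the group's lengths and rewards. Its $G+1$ thresholds solve piecewise linear equations. It makes no update when all rewards agree, and it is a multiple of Dr.\ GRPO when all lengths agree. At $k=G-1$, its gains are proportional to $1/L_i$, as in GRPO. The budget $k$ can thus replace the exponent $\alpha$, and both of its effects are known in advance. For example, $G=64$ and $k=3$ limit each response to a quarter of its group's influence and put less than $4.7$ points of accuracy at risk. The baseline $b_i$ is part of the guarantee, which does not cover capped gains combined with the group mean.

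\paragraph{Relationship to other work.}
Besides \citet{ding2026}, the closest analysis is that of \citet{schwab2026}. He shows that the length-normalized mean update can decrease accuracy locally and need not be a gradient. He also observes that a population baseline weighted by $1/L$ leads to the objective $\E[R/L]/\E[1/L]$. That work analyzes the update at a given policy and does not optimize over rules. \citet{he2025} choose length weights to minimize variance, treating the lengths as given. \citet{suk2025} show how stable step sizes must scale with response length.

Two ingredients of the capped rule are known. Crediting a sample with its marginal contribution to a group objective is the difference reward of \citet{wolpert2001}. Related estimators were used for multi-sample objectives by \citet{mnih2016} and for group-dependent rewards by \citet{gao2026}. Equation~\eqref{eq:threshold} has the form of the equation for capped inclusion probabilities in unequal-probability sampling, as in the resampling scheme of \citet{fearnhead2003}. To our knowledge, the resulting length rule, both frontiers and their lower bounds are new.

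\paragraph{Limitations.}
The frontiers are worst-case statements about mean dynamics, and we report no experiments. We determine $\Delta_G^*(K)$ in the limits $G\to\infty$ and $r\to\infty$; for finite pairs $(G,r)$ we generally have only bounds. Imbalance limits excess influence, but for $K>1$ it allows some lengths to have much less than the average. The lower bounds do not cover weights that inspect token identities or score vectors, learned critics, or process rewards. Finally, gradient ascent on $\Phi$ may stop at a local maximum, as it may on $J$.

%======================================================================
\section{Conclusion}
%======================================================================

The conflict between unbiasedness and length invariance has an exact price in accuracy. Strict invariance can cost $(r-1)/(r+1)$, which is nearly everything when lengths vary widely. Allowing an imbalance of $K$ brings the price below $1/K$, and groups of logarithmic size come close to this value. Fixed length weights cannot achieve it. A cap chosen within each group, together with the baseline that makes the update an exact gradient, does.

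\end{document}
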